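# A worst case analysis of 2D guillotine patterns that release an item every $k$ cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A twice guillotine cut releases one item from a sheet with two cuts. Song et al. (2010) studied the profit lost when a pattern must be built from such cuts alone. In this paper, we ask how the loss falls when $k$ cuts are allowed for each item. For rectangular items of fixed orientation, we prove that the worst case relative loss against the best guillotine pattern is $\Theta(2^{-k})$, with or without bounds on the number of copies. The upper bound is $32\cdot 2^{-k}$, which is informative for $k\geqslant 6$. The lower bound holds, with an unspecified absolute constant, even if profits equal areas and copies are unlimited. Thus $\log_2(1/\varepsilon)+O(1)$ cuts per item are necessary and sufficient to guarantee a fraction $1-\varepsilon$ of the guillotine optimum.

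*Keywords:* 2D cutting; Guillotine pattern; Worst case analysis

## 1. Introduction

Glass, wood and metal sheets are usually divided by edge-to-edge cuts. In some patterns, every piece on the table can give up a finished item almost at once. In others, a long sequence of cuts must be made, and many offcuts set aside, before any item appears. It is natural to ask how much profit depends on patterns of the second kind.

We study the following 2D cutting problem. A stock sheet $(L,W)$ has length $L$ and width $W$. There are $m$ types of items, and type $i$ has length $l_i\leqslant L$, width $w_i\leqslant W$ and profit $p_i>0$. The total profit of the items cut from the sheet is to be maximized. In the unconstrained problem (U_2DCP), each type may be used any number of times. In the constrained problem (C_2DCP), each type has a bound on its number of copies. An instance is *unweighted* if $p_i=l_iw_i$ for all $i$. We assume throughout that:

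- Every cut is a guillotine cut, that is, it is axis-parallel and crosses the whole of the current piece.
- Items may not be rotated. Lengths are measured horizontally and widths vertically.
- There is no limit on the number of stages.
- Dimensions and cut positions are integers.

### 1.1. Literature review

The U_2DCP can be solved exactly by dynamic programming (Gilmore and Gomory, 1966; Beasley, 1985). Cui (2007) proposed a faster recursion over *simple block* patterns, in which two cuts release an item from a corner and the two offcuts are treated in the same way. Song et al. (2010) called this operation a *twice guillotine cut*, and called a pattern *intricate* if some piece needs three or more cuts to release an item. A related restriction on cut positions is used in integer programming heuristics for the C_2DCP (Furini et al., 2016; Becker et al., 2021).

Song et al. (2010) state a worst case ratio of $6/7$ for twice guillotine cuts in the U_2DCP, and give an instance with a ratio close to this value. Their argument treats patterns with six items and then sums over a decomposition. It does not discuss how losses accumulate when intricate pieces are nested inside one another, and we do not use their bound.

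The closest structural results concern the number of stages. Seiden and Woeginger (2005) showed that four stages are asymptotically almost optimal for strip packing. Bansal et al. (2005) showed that, for guillotine bin packing, a number of stages depending only on $\varepsilon$ gives an asymptotic ratio of $1+\varepsilon$. For the C_2DCP, Khan et al. (2021) proved that no constant number of stages guarantees a fixed fraction greater than $1/2$ of the guillotine optimum. They also proved that a fraction $1-\varepsilon$ can be kept in simply filled boxes and L-shaped regions, whose number depends only on $\varepsilon$.

A stage limit restricts the depth of *every* item in a piece, whereas intricacy concerns the item that is *easiest* to release. To our knowledge, the price of limiting the latter to $k$ cuts has not been determined before.

### 1.2. Contributions

We define the $k$-fold guillotine cut, which is the twice guillotine cut when $k=2$. Let $z$ be the optimal guillotine profit, and let $z_k$ be the best profit obtainable by successive $k$-fold guillotine cuts. Let $\delta_k^{U}$ and $\delta_k^{C}$ be the suprema of $(z-z_k)/z$ over all instances of the U_2DCP and the C_2DCP, respectively. We prove that there is an absolute constant $c>0$ such that, for all $k\geqslant2$,

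$$c\cdot2^{-k}\leqslant\delta_k^{U}\leqslant32\cdot2^{-k},\qquad \tfrac12\cdot2^{-k}\leqslant\delta_k^{C}\leqslant32\cdot2^{-k}. \tag{1}$$

The upper bound does not depend on the number of items or on the depth of the optimal pattern. It comes from a randomized conversion in which the risks that an item runs at different depths form a telescoping sum.

The lower bound for the U_2DCP must exclude every other way of filling the sheet with unlimited copies. We construct an unweighted instance with $2^{k+1}$ types in which every guillotine pattern either needs $k+1$ cuts to release its first item or wastes a constant fraction of the area of an average item.

The upper bound says nothing for $k\leqslant5$, so we neither confirm nor refute the ratio $6/7$ for $k=2$. The constant $c$ given by our proof is very small, and we do not compute it.

### 1.3. Outline

Section 2 gives the definitions and the conversion algorithm. Section 3 proves (1). Section 4 extends the result to cutting stock with many sheets, and Section 5 concludes.

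## 2. Patterns of $k$-fold cutting type

### 2.1. $k$-fold guillotine cut

**Definition 1** (*Cutting tree*). A cutting tree of a non-empty pattern is a binary tree of rectangles whose root is the sheet. One guillotine cut, crossing no item, divides each internal node into its two children. Each leaf contains exactly one item, and possibly some waste.

Every non-empty guillotine pattern has a cutting tree, because cuts that only remove waste can be postponed to the end. A guillotine pattern remains guillotine if items are deleted, or if the sheet is reduced to a rectangle that still contains the items.

**Definition 2** (*$k$-fold guillotine cut*). A *twice guillotine cut* consists of a guillotine cut followed by a perpendicular one, which together release an item at the bottom left corner of a rectangle. Either cut may lie on the boundary, in which case it is a *0-cut*.

For $k\geqslant2$, a *$k$-fold guillotine cut* starts with at most $k-2$ arbitrary guillotine cuts. After each of them, one part is set aside and the other is kept for the next cut. A twice guillotine cut is then applied to the piece that remains. The result is one item and at most $k$ *offcuts*.

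**Definition 3** (*$k$-fold cutting type*). A pattern is of *$k$-fold cutting type* if it is empty, or if it consists of a $k$-fold guillotine cut together with a pattern of $k$-fold cutting type on each offcut.

For $k=2$, these are the patterns of Cui (2007) and Song et al. (2010).

### 2.2. Dynamic programming recursion

For the U_2DCP, Definition 3 translates directly into a recursion. Let $F(l,w)$ be the best profit of $k$-fold cutting type on $(l,w)$. Let $F_j(l,w)$ be the best profit of a non-empty pattern of this type whose first twice guillotine cut is preceded by at most $j$ cuts. With $\max\emptyset=-\infty$, we have $F=\max\{0,F_{k-2}\}$, where

$$F_0(l,w)=\max_{i:\,l_i\leqslant l,\,w_i\leqslant w}\Big\{p_i+\max\big\{F(l_i,w-w_i)+F(l-l_i,w),\;F(l-l_i,w_i)+F(l,w-w_i)\big\}\Big\},$$

$$F_j(l,w)=\max\Big\{F_{j-1}(l,w),\ \max_{0<x<l}\big\{F_{j-1}(x,w)+F(l-x,w)\big\},\ \max_{0<y<w}\big\{F_{j-1}(l,y)+F(l,w-y)\big\}\Big\}.$$

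Then $z_k=F(L,W)$. For $k\geqslant3$ this recursion is not asymptotically faster than the exact one. Our interest is in the simplicity of the patterns that it produces.

### 2.3. Main steps of the conversion algorithm

We now convert an arbitrary guillotine pattern into one of $k$-fold cutting type. Items are moved or discarded, but never duplicated. Here and in Section 3.1, $i$ and $j$ denote individual items of the pattern.

The basic operation clears a random strip to make room for a twice guillotine cut. It uses the familiar fact that a random line rarely meets a small item, which Abed et al. (2015) also exploit for guillotine cutting.

**Theorem 1.** *Consider a non-empty guillotine pattern on $(l,w)$, and let $j$ be one of its items of minimum length. There is a random guillotine pattern on $(l-l_j,w)$, made of items other than $j$, from which each item $i\neq j$ is missing with probability at most $2l_i/l$.*

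**Proof.** Number the unit columns of the rectangle $0,\ldots,l-1$. Choose one column $x$ uniformly, and mark the columns $x,\ldots,x+l_j-1$ modulo $l$. Take out $j$, and discard every other item that occupies part of a marked column. Item $i$ is discarded with probability at most $(l_i+l_j-1)/l\leqslant2l_i/l$.

The unmarked columns form at most two vertical strips of total length $l-l_j$, each carrying a guillotine pattern. Place these strips side by side. □

To *open a rectangle vertically*, we release $j$ from the bottom left corner by a vertical and then a horizontal cut. We leave the offcut above $j$ empty, and put the pattern of Theorem 1 on the other offcut. Opening *horizontally* is symmetric, and discards item $i$ with probability at most $2w_i/w$.

Let $k\geqslant3$ and $h=k-2$. An empty pattern is left unchanged. Otherwise we fix a cutting tree and proceed as follows.

**Step 1.** Start a *walk* at the root. A walk moves from a node to one of its children, and stops when it is at a leaf or has made $h$ moves. Each of its first $h-1$ moves is decided by a fair coin. In its $h$th move, it goes from a node $R$ to the child $Q$ with probability
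$$1-\frac{\operatorname{area}(Q)}{\operatorname{area}(R)}.$$
Whenever a walk moves to one child, a new independent walk starts at the other child. The nodes at which walks stop are called *end rectangles*. They partition the sheet.

**Step 2.** In each end rectangle that is a leaf, move the item to the bottom left corner and release it by a twice guillotine cut.

**Step 3.** Open each of the other end rectangles. Do so vertically if the cut separating it from its sibling is vertical, and horizontally otherwise.

**Step 4.** Apply the algorithm recursively to the offcuts produced in Step 3.

Each recursive call has fewer items, so the algorithm terminates. The cuts along a walk, followed by the twice guillotine cut in its end rectangle, form a $k$-fold guillotine cut. Each of its offcuts is empty, is the start of another walk, or is treated in Step 4. Hence the output is of $k$-fold cutting type.

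## 3. Worst case analysis

Section 3.1 bounds the loss of the conversion. Sections 3.2 and 3.3 construct instances whose waste-free patterns are all highly intricate. Section 3.4 combines the two.

### 3.1. Loss of the conversion algorithm

**Theorem 2.** *Let $k\geqslant3$. On any guillotine pattern on $(L,W)$, the algorithm discards item $i$ with probability at most*
$$2^{4-k}\left(2-\frac{l_i}{L}-\frac{w_i}{W}\right).$$

**Proof.** We use induction on the number of items. A pattern with one item loses nothing. Put $\gamma=2^{4-k}=2^{2-h}$. For a rectangle $Q$ of length $l(Q)$ and width $w(Q)$ that contains $i$, define
$$\phi(Q)=\frac{l_i}{l(Q)}+\frac{w_i}{w(Q)}\leqslant2 .$$
Let $Q_0,\ldots,Q_d$ be the path from the root to the leaf containing $i$, and put $\Delta_t=\phi(Q_t)-\phi(Q_{t-1})\geqslant0$. Let $Q_\tau$ be the random end rectangle containing $i$.

First, we bound the probability that $i$ is discarded in Step 3. This can happen in $Q_t$ only if $h\leqslant t<d$, and a walk starts at $Q_{t-h}$ and follows the path to $Q_t$. Let $S_t$ be the event that a walk starts at $Q_{t-h}$.

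Suppose that $Q_{t-1}$ is cut vertically. By Theorem 1, the probability that $i$ is discarded when $Q_t$ is opened is at most
$$\Pr(S_t)\cdot2^{1-h}\left(1-\frac{l(Q_t)}{l(Q_{t-1})}\right)\cdot\frac{2l_i}{l(Q_t)}=\gamma\,\Delta_t\Pr(S_t).$$
The same bound holds for a horizontal cut, with widths in place of lengths.

The event $S_t$ implies $\tau\geqslant t$. Indeed, if a walk starts at $Q_{t-h}$, then the walk that stops at $Q_\tau$ starts at some $Q_s$ with $s\geqslant t-h$. It either makes $h$ moves or reaches $Q_d$. Therefore
$$\Pr(i\text{ is discarded in Step 3})\leqslant\gamma\sum_{t=1}^{d}\Delta_t\Pr(\tau\geqslant t)=\gamma\big(\mathbb E\,\phi(Q_\tau)-\phi(Q_0)\big). \tag{2}$$

Next, condition on the outcome of Steps 1–3. If $i$ enters a recursive call, it lies on an offcut $Q'$ that is no longer and no wider than $Q_\tau$. By induction, it is then discarded with probability at most
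$$\gamma(2-\phi(Q'))\leqslant\gamma(2-\phi(Q_\tau)).$$
If $i$ enters no recursive call, the right-hand side is still a valid bound, since it is non-negative. Thus
$$\Pr(i\text{ is discarded in Step 4})\leqslant\gamma\big(2-\mathbb E\,\phi(Q_\tau)\big). \tag{3}$$
The sum of the bounds in (2) and (3) is $\gamma(2-\phi(Q_0))$, as required. □

### 3.2. An intricate structure of arbitrary depth

In this section we allow rational dimensions. They are scaled to integers in Section 3.4.

**Definition 4** (*Coprime tree*). A *coprime tree* of height $D$ is a complete binary tree of height $D$ in which each node $v$ has a positive integer label $n_v$. Writing $q_v$ for the largest odd divisor of $n_v$, we require:

- **(C1)** For every node $v$, $q_v\geqslant3$ and $n_v\in\{q_v,2q_v\}$.
- **(C2)** If $v$ has children $a$ and $b$, then $n_v=n_a+n_b$, $n_a<2n_b$ and $n_b<2n_a$.
- **(C3)** If $a$ and $b$ are siblings, then $q_a$ and $q_b$ are coprime to each other, and to the label of every proper descendant of $a$ or $b$.

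A coprime tree defines a rectangle $R_v$ of area $n_v$ for each node $v$. If the root has label $N$, its rectangle is the sheet $(N,1)$. For a node $v$ with children $a$ and $b$, we cut $R_v$ into $R_a$ and $R_b$, vertically if $v$ has even depth and horizontally otherwise. We call this the *prescribed direction* at $v$. The item types are the rectangles of the leaves. A *$v$-item* is a copy of a type whose leaf lies in the subtree rooted at $v$.

For example, $31=14+17$, $14=5+9$ and $17=6+11$ give a coprime tree of height 2. The sheet is $(31,1)$, and the types are $(14,\frac5{14})$, $(14,\frac9{14})$, $(17,\frac6{17})$ and $(17,\frac{11}{17})$.

We now show that unlimited copies give no essentially different guillotine pattern without waste. The use of divisibility of side lengths is in the spirit of the classical results on brick packing (de Bruijn, 1969; Wagon, 1987).

**Theorem 3.** *Let $v$ be a node of a coprime tree, with children $a$ and $b$. Consider any cutting tree of a waste-free pattern of $v$-items on $R_v$. Its first cut has the prescribed direction. This cut produces a copy of $R_a$ containing only $a$-items and a copy of $R_b$ containing only $b$-items.*

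**Proof.** We use induction on the height of $v$. Write $n=n_v$. The statement is unaffected by exchanging the axes, or by an area-preserving scaling $(x,y)\mapsto(\lambda x,y/\lambda)$. We may therefore assume that $R_v=(n,1)$, $R_a=(n_a,1)$ and $R_b=(n_b,1)$.

By (C1), $n_a$ and $n_b$ are not both even, since otherwise $4\mid n$. Say $n_b=q_b$. Then
$$n-q_a-q_b=n_a-q_a\in\{0,q_a\},\qquad n-q_a-q_b<q_b, \tag{4}$$
where the inequality follows from (C2). By (C1) and (C3),
$$\text{neither } n \text{ nor } q_a+q_b \text{ is divisible by } q_a \text{ or by } q_b. \tag{5}$$

For an odd integer $q$, let $\mathbf Z_{(q)}$ be the ring of rationals whose reduced denominator is coprime to $q$. An integer lies in $q\mathbf Z_{(q)}$ exactly when it is divisible by $q$.

The dimensions of an $a$-item arise from $(n_a,1)$ by multiplying the width and the length alternately by the ratio of a child's label to its parent's label. The width is multiplied first. So the length is $n_a$ times a ratio of products of labels of proper descendants of $a$. The width is a ratio of products of labels from the subtree rooted at $a$. By (C3), the length $l$ and width $w$ of an $a$-item satisfy
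$$l\in q_a\mathbf Z_{(q_a)},\qquad w\in\mathbf Z_{(q_b)}. \tag{6}$$

Call a node of the cutting tree an *$a$-block* if it contains only $a$-items. Define *$b$-blocks* similarly, and call the other nodes *mixed*. As there is no waste, every node has positive integer area, and its sides are sums of sides of its items. Hence (6) holds for every $a$-block, and it holds for every $b$-block with $a$ and $b$ exchanged. In particular, by (5), no block has length $n$ or $q_a+q_b$. So the root is mixed.

Consider a mixed node with no mixed child. Its children are an $a$-block $A$ and a $b$-block $B$.

*Case 1: They are separated by a vertical cut.* Their common width lies in $\mathbf Z_{(q_a)}\cap\mathbf Z_{(q_b)}$. By (6), $q_a$ divides the area of $A$ and $q_b$ divides the area of $B$.

*Case 2: They are separated by a horizontal cut.* Their common length lies in $q_a\mathbf Z_{(q_a)}\cap q_b\mathbf Z_{(q_b)}$. By (6), $q_b$ divides the area of $A$ and $q_a$ divides the area of $B$.

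In both cases the node has area at least $q_a+q_b>n/2$. Two such nodes would be disjoint, so there is exactly one. The mixed nodes therefore form a path $M_0,\ldots,M_r$ starting at the root. Each has area at least $q_a+q_b$, and each has a block as a child.

We claim that every $M_j$ is cut vertically. Suppose this is true of $M_0,\ldots,M_{j-1}$. The blocks removed by these cuts have width 1, so their lengths are integers. By (6), each of these lengths is a positive multiple of $q_a$ or $q_b$. Their sum is at most $n-q_a-q_b$. By (4), it follows that $M_j$ has length $n$ or $q_a+q_b$. A horizontal cut of $M_j$ would produce a block of this length, which is impossible. This proves the claim.

The cuts of $M_0,\ldots,M_r$ thus divide $R_v$ into $r+2$ blocks of width 1, and both kinds of block occur. The $a$-blocks have lengths divisible by $q_a$, and the $b$-blocks have lengths divisible by $q_b$. By (4), there is exactly one $b$-block among them, and its length is $q_b=n_b$. The $a$-blocks have total length $n_a$.

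If there is one $a$-block, then $r=0$ and the proof is complete. Otherwise $n_a=2q_a$ and there are two $a$-blocks of size $(q_a,1)$. The node $a$ cannot then be a leaf, since its item would have area $n_a>q_a$. Placing the two blocks side by side gives a waste-free pattern of $a$-items on $R_a$, with a cutting tree whose first cut is vertical. The prescribed direction at $a$ is horizontal, so this contradicts the induction hypothesis. □

### 3.3. Coprime trees with small labels

In the instance defined by a coprime tree, a pattern with any waste loses at least one of the $N$ units of area. To match Theorem 2, we need trees with $N=O(2^D)$. We construct them with the following instance of Brun's pure sieve (see Halberstam and Richert, 1974). The argument is classical, and we include it for completeness.

**Theorem 4.** *Let $P$ be a non-empty finite set of odd primes, and put $y=2|P|+1$. Let $n$ be an integer with $\sqrt n\geqslant2y^{8\ln y+2}$. Then there is an integer $x$ with $|x-n/2|\leqslant4\sqrt n$ such that neither $x$ nor $n-x$ is divisible by 4 or by a prime in $P$.*

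**Proof.** Choose $s\in\{1,2\}$ with $s\not\equiv n\pmod4$. The *candidates* are the integers $x\equiv s\pmod4$ in the stated interval. Their number $X$ is at least $\sqrt n$, and none has $4\mid x$ or $4\mid n-x$.

For $p\in P$, the condition $p\mid x(n-x)$ holds in $\omega_p\in\{1,2\}$ residue classes modulo $p$. Let $J\subseteq P$. By the Chinese remainder theorem, the number of candidates satisfying this condition for all $p\in J$ differs from $X\prod_{p\in J}\omega_p/p$ by at most $2^{|J|}$.

Let $e_j$ be the $j$th elementary symmetric function of the numbers $\omega_p/p$. Let $t$ be the odd integer with $8\ln y\leqslant t+1<8\ln y+2$. By the Bonferroni inequalities, the number of suitable candidates is at least
$$X\sum_{j=0}^{t}(-1)^je_j-\sum_{j=0}^{t}\binom{|P|}{j}2^j\;\geqslant\;X\left(\prod_{p\in P}\Big(1-\frac{\omega_p}{p}\Big)-e_{t+1}\right)-y^t. \tag{7}$$
The second step applies the same inequalities to independent events with probabilities $\omega_p/p$.

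The $j$th smallest prime in $P$ is at least $2j+1$. Hence
$$\prod_{p\in P}\Big(1-\frac{\omega_p}{p}\Big)\geqslant\prod_{j=1}^{|P|}\frac{2j-1}{2j+1}=\frac1y,\qquad e_1\leqslant\sum_{j=1}^{|P|}\frac2{2j+1}\leqslant\ln y .$$
Since $\mathrm e^2<8$, we also have
$$e_{t+1}\leqslant\frac{e_1^{\,t+1}}{(t+1)!}\leqslant\Big(\frac{\mathrm e}{8}\Big)^{t+1}\leqslant y^{-8}\leqslant\frac1{2y}.$$
So the right-hand side of (7) is at least $X/(2y)-y^t$. This is positive by the assumption on $n$. □

**Theorem 5.** *There is an absolute constant $K$ such that, for every $D\geqslant1$, there is a coprime tree of height $D$ with root label $N=K2^D+1$.*

**Proof.** We assign the labels from the root downwards. Put $g(n)=\exp((\ln n)^{1/3})$. Consider an internal node $v$ with label $n$. Let $E_v$ consist of $v$ and the children of all proper ancestors of $v$. Let $P_v$ consist of

- all odd primes that are at most $g(n)$, and
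- all odd primes that are at most $n$ and divide the label of a node in $E_v$.

We apply Theorem 4 with $P=P_v$, and give the children of $v$ the labels $x$ and $n-x$. The hypothesis of Theorem 4 implies $\sqrt n>24$, so both labels lie strictly between $n/3$ and $2n/3$.

First, we show that this step is possible whenever $n\geqslant n_0$, for an absolute constant $n_0$. The label of $v$ contributes at most $\log_2n$ primes to $P_v$. Now let $u$ be a proper ancestor of $v$. By construction, the labels of the children of $u$ have no odd prime factor up to $g(n_u)$. They can therefore contribute only if $g(n_u)<n$, that is, if $\ln n_u<(\ln n)^3$.

Labels grow by a factor of at least $3/2$ at each step towards the root. So there are at most $(\ln n)^3/\ln(3/2)$ such ancestors $u$. Each has two children, and the label of each child has at most $(\ln n)^3/\ln2$ prime factors. Consequently,
$$|P_v|\leqslant g(n)+\log_2n+8(\ln n)^6 .$$
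This bound does not depend on $D$. For $y=2|P_v|+1$ it gives
$$y^{8\ln y+2}=\exp\big(O((\ln n)^{2/3})\big)=o(\sqrt n).$$
Also, $3\in P_v$ for large $n$. Hence the required $n_0$ exists, and we may take $n_0\geqslant625$.

Next, we show that every label is at least $n_0$ if $K$ is an integer with $\sqrt K\geqslant\sqrt{n_0}+13$. A child of a node with label $n\geqslant n_0$ has a label
$$n'\geqslant n/2-4\sqrt n\geqslant(\sqrt n-5)^2/2 .$$
Since $13\sqrt2>18$, this gives $\sqrt{n'}+13\geqslant(\sqrt n+13)/\sqrt2$. By induction on the depth, a label $n'$ at depth $j\leqslant D$ satisfies
$$\sqrt{n'}+13\geqslant\sqrt{N/2^{j}}\geqslant\sqrt K,$$
and so $n'\geqslant n_0$. The construction therefore reaches depth $D$.

Finally, we check Definition 4. The root label is odd, no label is divisible by 4, and all labels are at least $n_0$. This gives (C1). Condition (C2) holds because each child's label lies strictly between one third and two thirds of its parent's label.

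For (C3), let $a$ and $b$ be the children of $v$. An odd prime dividing both $n_a$ and $n_b$ would divide $n_v$. It would then belong to $P_v$, which the construction excludes. Now let $u$ be a proper descendant of $a$ or $b$, and let $u'$ be its parent. Both $a$ and $b$ belong to $E_{u'}$. An odd prime dividing both $n_u$ and $n_an_b$ would be at most $n_{u'}$. It would then belong to $P_{u'}$, which is again excluded. □

### 3.4. Approximation ratio of the $k$-fold cutting type

**Theorem 6.** *The bounds (1) hold for every $k\geqslant2$. The lower bound on $\delta_k^U$ holds already for unweighted instances.*

**Proof.** The upper bounds are trivial for $k=2$. For $k\geqslant3$, apply the conversion algorithm to an optimal guillotine pattern. The output uses a subset of its items, so it is feasible in both problems. By Theorem 2, its expected profit is at least $(1-2^{5-k})z$. Hence $z_k\geqslant(1-32\cdot2^{-k})z$.

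For the lower bounds, take the instance defined by the tree of Theorem 5 with $D=k+1$. By repeated application of Theorem 3, every leaf in every cutting tree of a waste-free pattern has depth $k+1$.

Suppose that a waste-free pattern were of $k$-fold cutting type. Its cuts, other than 0-cuts, would form a cutting tree. The first item released would be a leaf of depth at most $k$, which is a contradiction. So every pattern of $k$-fold cutting type has some waste.

For the U_2DCP, let profits equal areas. The pattern that defines the instance gives $z=N$. All item areas are integers, so $z_k\leqslant N-1$. Thus
$$\delta_k^U\geqslant\frac1{K2^{k+1}+1}\geqslant c\cdot2^{-k},\qquad c=\frac1{3K}.$$

For the C_2DCP, allow one copy of each type and give each a profit of 1. Then $z=2^{k+1}$. A pattern containing all the items has no waste, so $z_k\leqslant2^{k+1}-1$. Thus $\delta_k^C\geqslant2^{-k-1}$.

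Multiplying all dimensions by a common denominator makes them integers and changes neither ratio. □

The lower bounds use only the first $k$-fold guillotine cut. They remain valid if we merely require *one* item to be released within $k$ cuts and allow arbitrary guillotine patterns on the offcuts. Up to a constant factor, imposing the requirement on every offcut therefore costs no more in the worst case than imposing it once.

## 4. Extension to cutting stock

Suppose now that a given list of items must be cut from as few identical sheets as possible. Let $B$ be the minimum number of sheets with guillotine patterns, and let $B_k$ be the minimum with patterns of $k$-fold cutting type.

**Theorem 7.** *For every $k\geqslant2$ and every instance, $B_k\leqslant(1+128\cdot2^{-k})B+3$. For every $k\geqslant2$, there are instances with arbitrarily large $B$ and $B_k\geqslant(1+c\cdot2^{-k})B$.*

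**Proof.** Apply the upper bound of Theorem 6 for the C_2DCP to the items of each of the $B$ sheets, with areas as profits. In units in which the sheet is $(1,1)$, the items left over have total area $A\leqslant32\cdot2^{-k}B$.

For rectangles with sides at most 1 and total area $A$, the Next-Fit Decreasing-Height algorithm produces shelves of length 1 and total height at most $2A+1$ (Coffman et al., 1980). Assign these shelves to new sheets in order, starting a sheet whenever the next shelf does not fit. Any two consecutive sheets receive a total height greater than 1, so at most $4A+3$ sheets are used. Each shelf begins with its tallest item, so these patterns are of 2-fold cutting type. This proves the first statement.

For the second, order $M$ copies of each type in the instance of Theorem 6. Then $B=M$. A pattern of $k$-fold cutting type covers at most a fraction $(N-1)/N$ of a sheet. Hence $B_k\geqslant MN/(N-1)\geqslant(1+c\cdot2^{-k})B$. □

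## 5. Conclusion

In this paper, the twice guillotine cut has been extended to allow $k$ cuts for each item. For items of fixed orientation, the worst case relative loss against general guillotine patterns is $\Theta(2^{-k})$. This holds for the unconstrained problem, weighted or unweighted, for the constrained problem, and asymptotically for cutting stock. In the constrained problem, a bounded number of cuts per item thus comes arbitrarily close to the guillotine optimum, although a bounded number of stages does not.

The constants remain open. For the constrained problem our two bounds differ by a factor of 64, and for the unconstrained problem the gap is much larger. Exact ratios for small $k$ are likely to need different methods.
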